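\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{uda}{Example}[section]
\def\RR{\mathbb R}
\def\XX{\mathbb X}
\def\Sp{\mathbb S}
\def\EE{\mathbb E}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\u{\mathbf u}
\def\v{\mathbf v}
\def\F{\mathcal F}
\def\O{\mathcal O}

\title{Direct approximation on manifolds of unknown dimension is saturated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on an unknown manifold can be approximated from $M$ noisy samples by one radial kernel sum, with no training and no manifold learning. The constructions of this kind that avoid saturation use one fact about the manifold, its dimension $q$. We determine what is lost without it.

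Suppose that the kernel is chosen knowing only that $q\le d$, where $d$ is a multiple of $4$. Then the worst case uniform error is at least $M^{-2/(d+4)-o(1)}$, however smooth the target is and however the sum is post-processed. This is the rate of the Gaussian kernel. More generally, we find all the exponents that one kernel can attain simultaneously, for every finite set of dimensions and every smoothness. With $m\le d$ kernels and arbitrary post-processing, the best exponent is of order $m/d$. If each dimension uses a fixed linear combination of the kernels, and the dimensions are within a factor of two of each other, the trade-off for smooth targets is exact: each exponent is at most $1/2$, the exponents of the even dimensions sum to at most $m/2$, and so do those of the odd dimensions.
\end{abstract}

\section{Introduction}

Let $\{(\y_j,\F_j)\}_{j=1}^M$ be independent samples, where the points $\y_j$ lie on an unknown $q$-dimensional submanifold $\XX$ of $\RR^Q$ and $\F_j$ is a noisy value of $f(\y_j)$. The problem is to approximate $f$ uniformly on $\XX$. Many methods begin by learning an atlas or a spectral decomposition of $\XX$.

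Mhaskar \cite{mhaskar} showed that this first stage can be omitted. His approximation is a multiple of the sum
\begin{equation}\label{sum}
N_K(\x):=\sum_{j=1}^M\F_jK(|\x-\y_j|),
\end{equation}
where the kernel $K$ is fixed before the data is seen. A positive kernel, such as the Gaussian of Belkin and Niyogi \cite{belkin}, is saturated: it cannot exploit more than two derivatives of $f$. The kernel in \cite{mhaskar} is built from Hermite functions so as to escape this restriction, and its shape depends on $q$. The dimension is the only information about $\XX$ that the method asks for.

Later work keeps this requirement. Mhaskar and O'Dowd \cite{odowd} use spherical polynomial kernels indexed by $q$, and propose to tune $q$ on validation data. Berenfeld and Hoffmann \cite{berenfeld} and Divol \cite{divol} use kernels of arbitrarily high order to estimate densities on manifolds. These kernels are also made for one dimension; if it is unknown, \cite{berenfeld} inserts an estimate. Regression methods that adapt to the dimension, such as \cite{bickel,kpotufe}, fit local polynomials or select a bandwidth from the data.

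In this paper we ask whether the direct approach can be freed from the dimension as well, and show that saturation then returns. For each fixed $q$, a suitable kernel gives errors close to $M^{-1/2}$ for very smooth data. A kernel that has to serve all $q\le d$ does essentially no better than the Gaussian. This remains so if the manifold is revealed once the sum \eqref{sum} has been formed, and it happens already on round spheres. We also determine how the loss decreases as more kernels are allowed.

Our lower bounds are for methods based on kernel sums. One may always estimate $q$ first and then choose among $d$ kernels. The results measure what this step is worth, and show that a number of kernels proportional to $d$ is necessary for any exponent independent of $d$. Prices for adaptation are known in other settings; see Lepski \cite{lepski} for unknown smoothness, and Cai and Low \cite{cailow} for linear estimators on unions of convex classes. We know of no earlier lower bound for kernels shared between dimensions.

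\section{Technical introduction and outline}

The source of the obstruction is an identity in polar coordinates:
\begin{equation}\label{walk}
\int_{\RR^q}K(|\u|)\,|\u|^2\,d\u=\frac{q}{2\pi}\int_{\RR^{q+2}}K(|\u|)\,d\u .
\end{equation}
Such steps of two in the dimension are familiar for radial functions \cite{schaback}. The left side of \eqref{walk} is the leading coefficient of the bias in dimension $q$. The right side is a multiple of the mass of the kernel in dimension $q+2$. So a kernel that overcomes saturation in dimension $q$ by making the left side vanish annihilates the constants in dimension $q+2$.

This does not yet give a rate. The kernel may vary with $M$ and live on many scales, and its mass may be small without being zero. Informally, the argument continues as follows. Error $\varepsilon$ in dimension $q$ forces the mass to drop by a factor $\varepsilon$ from dimension $q$ to dimension $q+2$. From dimension $d/2$ to dimension $d$ it therefore drops by $\varepsilon^{d/4}$. Up to a logarithm, the mass in dimension $d/2$ is bounded by the $L^2$ norm in dimension $d$, which governs the noise. Hence $\varepsilon^{d/4+1}\gtrsim M^{-1/2}$, which is exactly the Gaussian rate. With several kernels, we replace the mass by a determinant.

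The results for one kernel are stated in Section~\ref{sec:one} and illustrated in Section~\ref{sec:examples}. Those for several kernels are in Section~\ref{sec:several}. Section~\ref{sec:back} contains background on radial kernels and quadratic forms. In Section~\ref{sec:sphere} we show what accuracy on a sphere implies about the kernels. The main proofs are in Sections~\ref{sec:proofone} and~\ref{sec:proofseveral}.

\section{Approximation with one kernel}\label{sec:one}

\subsection{Definitions}

Let $S$ be a finite set of positive integers, $d=\max S$, and $Q>d$. A \emph{manifold} is a compact, connected, $C^\infty$ submanifold $\XX$ of $\RR^Q$ without boundary. We write $\|\cdot\|_\XX$ for the supremum norm. For $\gamma>0$, $\|\cdot\|_\gamma$ is the H\"older norm, which controls the derivatives up to order $\lceil\gamma\rceil-1$ and the H\"older constant, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of top order.

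The samples $(\y_j,\F_j)$ are independent with a common law $\tau$. We denote by $f_0$ the density of $\y$ with respect to the Riemannian volume, and put $f(\y)=\EE_\tau(\F|\y)$. The class $\mathcal T_\gamma(\XX,B)$ consists of the laws for which $|\F|$, $\|f\|_\gamma$, $\|f_0\|_\gamma$ and $\|1/f_0\|_\XX$ are all at most $B$.

A \emph{scheme with $m$ kernels} specifies, for each $M$, Borel functions $K_1,\dots,K_m:[0,\infty)\to\RR$ and an approximation
\begin{equation}\label{scheme}
\widehat f(\x)=\Psi\big(\x,\y_1,\dots,\y_M;\,N_{K_1}(\x),\dots,N_{K_m}(\x)\big).
\end{equation}
The kernels do not depend on $\XX$. Nothing is assumed about their sign, support or regularity. The \emph{decoder} $\Psi$ is any Borel function, and it may depend on $\XX$, and hence on $q$. Thus the only restriction is that the labels enter through $m$ sums evaluated at the point $\x$.

Our upper bounds use only the quotient decoder
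\begin{equation}\label{quotient}
R_K(\x):=\frac{\sum_j\F_jK(|\x-\y_j|)}{\sum_jK(|\x-\y_j|)},
\end{equation}
taken to be $0$ where the denominator vanishes. When $m=1$, this formula uses no information about $\XX$ at all.

A scheme \emph{attains} the positive exponents $(a_q)_{q\in S}$ at smoothness $\gamma$ if, for every manifold $\XX$ of dimension $q\in S$ and all $B,\eta>0$,
\begin{equation}\label{attain}
\lim_{M\to\infty}\ \sup_{\tau\in\mathcal T_\gamma(\XX,B)}\mathsf{Prob}_\tau\big(\|\widehat f-f\|_\XX>M^{-a_q+\eta}\big)=0 .
\end{equation}
The event here is a projection of a Borel set, so it is universally measurable. The classical optimal exponent on a known domain is $\gamma/(2\gamma+q)$ \cite{stone}.

Let $A(d,m)$ be the supremum of the numbers $a$ such that, for some $\gamma$, a scheme with $m$ kernels attains $(a,\dots,a)$ on $S=\{1,\dots,d\}$.

\medskip
\noindent\textbf{Constant convention.} \emph{The letter $c$ and the symbol $\O$ stand for positive constants that may change from one occurrence to the next. They may depend on $S,Q,m,\gamma,\XX,B$ and other fixed parameters, but not on $M$. All estimates are asserted for sufficiently large $M$.}

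\subsection{Approximation theorems}

Our first theorem says that a kernel chosen without knowing the dimension is saturated.

\begin{theorem}\label{theo:sat}
Let $d\ge3$ and $J=\lceil d/4\rceil$.

{\rm(a)} We have $\displaystyle A(d,1)\le\frac{2J}{d(J+1)}$.

{\rm(b)} If $4$ divides $d$, then $A(d,1)=2/(d+4)$. For every $\gamma\ge2$, this exponent is attained by \eqref{quotient} with $K(r)=\exp(-M^{2/(d+4)}r^2)$.

{\rm(c)} Equality holds in {\rm(a)} for every $d\ge7$.
\end{theorem}

We deduce this from a description of everything that one kernel can do. For $b\ge0$, let
\begin{equation}\label{theta}
\theta_s(b):=\min\Big\{\frac{1+sb}2,\ 1,\ (s+\gamma)b\Big\}.
\end{equation}

\begin{theorem}\label{theo:region}
Let $\gamma>0$. Positive exponents $(a_q)_{q\in S}$ are attained at smoothness $\gamma$ by a scheme with one kernel if and only if there are $u_q\in\RR$ and $b_q\ge0$, $q\in S$, such that
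\begin{align}
a_s+u_s-u_p&\le\theta_s(b_p)-pb_p &&\text{for all } s,p\in S,\label{lp1}\\
a_s+u_s-u_p&\le0 &&\text{for all } s,p\in S\text{ with } p-s\in\{2,4,6,\dots\}.\label{lp2}
\end{align}
In that case they are attained by \eqref{quotient} with a smooth, compactly supported kernel.
\end{theorem}

\begin{rem}
In this theorem, $M^{-u_p}$ is the mass of the kernel in dimension $p$, and $M^{-b_p}$ is the scale that carries this mass. The three terms in \eqref{theta} come from the variance, the influence of a single sample, and the Taylor remainder. Condition \eqref{lp2} comes from \eqref{walk}. For $S=\{q\}$, the conditions reduce to $a_q\le\gamma/(2\gamma+q)$, in agreement with the rates in \cite{berenfeld} and, for $\gamma<2$, in \cite[Theorem~3.1]{mhaskar}.
\end{rem}

The dimension matters even for rough targets, where saturation plays no role.

\begin{cor}\label{cor:two}
For no $\gamma>0$ does a scheme with one kernel attain the exponent $\gamma/(2\gamma+q)$ in two different dimensions $q$.
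\end{cor}

\section{Examples}\label{sec:examples}

\begin{uda}
Let $S=\{q,q+1\}$. Condition \eqref{lp2} is void. With $b=1/(2\gamma+q+1)$, condition \eqref{lp1} holds for $b_p=b$, $u_p=pb$ and $a_p=\gamma b$. So one kernel attains, in both dimensions, the optimal exponent of the larger one. This exponent tends to $1/2$ as $\gamma\to\infty$.
\end{uda}

\begin{uda}
Let $S=\{q,q+2\}$, $q\ge2$. Adding \eqref{lp2} to the case $s=q+2$, $p=q$ of \eqref{lp1} gives
$$
a_q+a_{q+2}\le\frac12-\frac{q-2}2\,b_q\le\frac12 .
$$
Thus one of the exponents is at most $1/4$ for every $\gamma$. Suppose that the kernel is optimal in dimension $q$. Then \eqref{lp1} with $s=p=q$ forces $b_q=1/(2\gamma+q)$, and so $a_{q+2}\le1/(2\gamma+q)$. The more smoothness the kernel exploits in dimension $q$, the smaller this bound becomes.
\end{uda}

\section{Approximation with several kernels}\label{sec:several}

\subsection{Arbitrary decoders}

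With $m$ kernels, the decoder can extrapolate, select a bandwidth using the sums, or combine the sums with weights computed from the points $\y_j$. The next theorem covers all such methods.

\begin{theorem}\label{theo:general}
Let $S=\{p,p+2,\dots,p+2n\}$, where $0\le 2n\le p$. If a scheme with $m$ kernels attains $(a_q)_{q\in S}$ at some smoothness, then
\begin{equation}\label{general}
\sum_{q\in S}a_q\le m\Big(\frac12+\frac{2n}p\Big).
\end{equation}
This holds even if \eqref{attain} is assumed only on the unit spheres, with the error measured at a single point.
\end{theorem}

\begin{cor}\label{cor:order}
For all $d,m\ge1$,
$$
\frac{2m}{d+4m}\le A(d,m)\le\frac{6m}{d+1}.
$$
\end{cor}

The lower estimate comes from classical extrapolation in the bandwidth (cf.\ \cite{schucany,berenfeld}), applied to $m$ Gaussians. For $m\le d$, its exponent is therefore optimal up to an absolute constant factor.

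\subsection{Fixed mixing}

We say that a scheme has \emph{fixed mixing} if, for each $M$ and $q$, there is a kernel $K^{(q)}$ in the span of $K_1,\dots,K_m$ such that in dimension $q$ the decoder uses the labels only through $N_{K^{(q)}}(\x)$. For these schemes the trade-off is exact.

\begin{theorem}\label{theo:mix}
Let $\max S\le2\min S$. For positive $(a_q)_{q\in S}$, consider the conditions
\begin{equation}\label{budget}
a_q\le\frac12\quad(q\in S),\qquad \sum_{q\in S,\ q\ \mathrm{even}}a_q\le\frac m2,\qquad \sum_{q\in S,\ q\ \mathrm{odd}}a_q\le\frac m2 .
\end{equation}

{\rm(a)} If a scheme with $m$ kernels and fixed mixing attains $(a_q)$ at some smoothness, then \eqref{budget} holds.

{\rm(b)} Suppose that \eqref{budget} holds, $0<\eta<\min a_q$ and $\gamma\ge d/(2\eta)$. Then there are kernels $K^{(q)}$, spanning a space of dimension at most $m$, for which the quotients $R_{K^{(q)}}$ attain $(a_q-\eta)$ at smoothness $\gamma$.
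\end{theorem}

For example, let $S=\{4,6,8\}$ and $m=2$. Extrapolation with two Gaussians gives the common exponent $1/4$. Assigning each dimension to one of the two kernels gives at most $1/4$. The best common exponent with fixed mixing is $1/3$.

For linear approximations, giving up radial symmetry does not help. This applies, for instance, to the pre-fabricated Gaussian networks of \cite[Section~5]{mhaskar}.

\begin{prop}\label{prop:nonradial}
Let $\max S\le2\min S$, $|\x_0|=1$ and $a_q>0$. For each $M$, let $G^{(q)}$, $q\in S$, be bounded Borel functions on $\RR^Q$ that span a space of dimension at most $m$. Suppose that, for some $\gamma$ and each $B$,
$$
\EE_\tau\Big|\frac1M\sum_j\F_jG^{(q)}(\y_j)-f(\x_0)\Big|^2\le cM^{-2a_q}
$$
for all $q$-spheres $\XX$ through $\x_0$ centered at the origin and all $\tau\in\mathcal T_\gamma(\XX,B)$ with constant $f_0$. Then \eqref{budget} holds.
\end{prop}

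\section{Background}\label{sec:back}

\subsection{Radial kernels on a manifold}

Since the monomials are linearly independent, for each $p\in S$ there is $\kappa_p\in C^\infty$, supported in $[1/2,1]$, with
$$
\int_0^\infty\kappa_p(r)r^{l-1}\,dr=\delta_{p,l}\qquad\text{for all integers } 1\le l\le d+\gamma .
$$
The kernels $K_{p,h}(r):=h^{-p}\kappa_p(r/h)$ satisfy the same relations. Let $\omega_s$ be the area of the unit sphere of $\RR^s$. The following estimates are of a standard type (cf.\ \cite{berenfeld,divol}), except that we apply a kernel in a dimension for which it was not designed.

\begin{prop}\label{prop:blocks}
Let $\XX$ have dimension $s\in S$, and let $\tau\in\mathcal T_\gamma(\XX,B)$. Each of the following holds with probability at least $1-1/M$.

{\rm(a)} Let $p\in S$, $b>0$ and $h=M^{-b}$. Put $e_{s,p}=1$ if $p-s\in\{2,4,\dots\}$, and $e_{s,p}=0$ otherwise. Then
\begin{equation}\label{blocks}
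\big\|M^{-1}N_{K_{p,h}}-\delta_{p,s}\,\omega_sff_0\big\|_\XX\le c\,e_{s,p}+cM^{pb-\theta_s(b)}\log M .
\end{equation}

{\rm(b)} Let $\gamma\ge2m$ and $h=M^{-1/(d+4m)}$. Let $w_1,\dots,w_m$ solve $\sum_iw_ii^{2l}=\delta_{l,0}$ for $0\le l<m$, and put
$$
K(r)=\sum_{i=1}^mw_i(\pi i^2h^2)^{-s/2}\exp\big(-r^2/(ih)^2\big).
$$
Then $\|M^{-1}N_K-ff_0\|_\XX\le ch^{2m}\log M$.
\end{prop}

\begin{proof}
By compactness there is $r_0>0$ such that, within distance $r_0$ of any $\x\in\XX$, the manifold is a graph $\y=\x+\v+\varphi(\v)$ over its tangent space. Here $\varphi$ takes normal values, vanishes to second order at $0$, and has derivatives bounded uniformly in $\x$. Write $\varphi(\v)=H(\v)\v$, where $H(\v)=\int_0^1D\varphi(t\v)\,dt$, and put $\u=(I+H^TH)^{1/2}\v$. Then $|\u|=|\y-\x|$, and $\v\mapsto\u$ is smooth with derivative $I$ at $0$.

After decreasing $r_0$, we may use $\u$ as a coordinate. For $K$ supported in $[0,r_0]$, this gives
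$$
\EE\,M^{-1}N_K(\x)=\int_{\RR^s}K(|\u|)g_\x(\u)\,d\u,\qquad g_\x(0)=f(\x)f_0(\x),\qquad \|g_\x\|_\gamma\le c .
$$
Expand $g_\x$ in its Taylor polynomial, with remainder $\O(|\u|^\gamma)$. Terms of odd degree integrate to zero. The terms of degree $2l$ give a bounded multiple of $\int K(r)r^{s+2l-1}dr$, which is $\delta_{p,s+2l}$ for $K=K_{p,h}$. So the bias in (a) is at most $ce_{s,p}+ch^{s+\gamma-p}$.

Each summand of $N_{K_{p,h}}(\x)$ is bounded by $ch^{-p}$, has variance at most $ch^{s-2p}$, and is Lipschitz in $\x$ with constant $ch^{-p-1}$. Apply Bernstein's inequality at each point of a sufficiently fine net in $\XX$, of cardinality polynomial in $M$. With the stated probability, $M^{-1}N_{K_{p,h}}$ is then uniformly within $c(M^{-1/2}h^{s/2-p}+M^{-1}h^{-p})\log M$ of its mean. This proves (a).

In (b), the region $r>r_0$ contributes less than any power of $h$. The function $K(|\u|)$ has integral $1$ over $\RR^s$, and its moments of degrees $1,\dots,2m-1$ vanish. So the bias is $\O(h^{2m})$. The same net argument bounds the deviation by $c(Mh^s)^{-1/2}\log M\le ch^{2m}\log M$.
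\end{proof}

\begin{rem}\label{rem:quotient}
These estimates apply also with $\F\equiv1$, and $f_0\ge1/B$. So whenever they show that a multiple of $N_K$ approximates $ff_0$ with error $\varepsilon\to0$, they show that $R_K$ approximates $f$ with error $\O(\varepsilon)$.
\end{rem}

\subsection{Quadratic forms}

Let $V$ be a real vector space of dimension at most $m$. Determinants of quadratic forms are taken in any fixed basis. If $W$ is positive definite and $L$ is a linear functional, then
\begin{equation}\label{rankone}
\frac{\det(W+L^2)}{\det W}=1+\max_{k\ne0}\frac{L(k)^2}{W(k)} .
\end{equation}
Telescoping this identity is a common device in sequential regression \cite{abbasi}. Part (b) of the next lemma uses interlacing spectra, as in the construction of frames in \cite{cahill}.

\begin{lemma}\label{lem:det}
{\rm(a)} Let $L_1,\dots,L_n$ be linear functionals on $V$. Suppose that $k_1,\dots,k_n\in V$ and $R,\varepsilon_i>0$ satisfy
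$$
L_i(k_i)=1,\qquad |L_j(k_i)|\le\varepsilon_i\ \ (j>i),\qquad |L_j(k_i)|\le R\varepsilon_i\ \ (\text{all } j).
$$
Then $\prod_i\varepsilon_i^{-2}\le(2n)^n(1+R^2)^m$.

{\rm(b)} Let $0<a_i\le1/2$ and $\sum_{i=1}^na_i\le m/2$. Then there are $\ell_i,v_i\in\RR^m$ with
$$
|\ell_i|\le1,\qquad \ell_i\cdot v_i=1,\qquad |\ell_j\cdot v_i|\le cM^{-a_i}\ \ (j>i),\qquad |v_i|\le cM^{1/2-a_i}.
$$
\end{lemma}

\begin{proof}
(a) Factor out the common null space of the $L_j$, and put $W_i=R^{-2}\sum_jL_j^2+\sum_{j\ge i}L_j^2$. Since $W_{i+1}(k_i)\le2n\varepsilon_i^2$, \eqref{rankone} gives $\det W_i/\det W_{i+1}\ge(2n\varepsilon_i^2)^{-1}$. Multiply these inequalities and use $W_1=(1+R^2)W_{n+1}$.

(b) We use the converse of the interlacing theorem \cite[Section~4.3]{horn}: if a real symmetric matrix $W$ has eigenvalues $\lambda_r$, and $\lambda_1'\ge\lambda_1\ge\lambda_2'\ge\dots\ge\lambda_m'\ge\lambda_m$, then $W+\ell\ell^T$ has eigenvalues $\lambda_r'$ for some $\ell\in\RR^m$.

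Let $[x]=\min(1,\max(0,x))$ and $\sigma_i=2\sum_{j\ge i}a_j$. Put $\lambda_{r,i}=M^{-1+[\sigma_i-r+1]}$ for $1\le r\le m$ and $1\le i\le n+1$. Since $\sigma_i-1\le\sigma_{i+1}\le\sigma_i$, we have $\lambda_{r,i}\ge\lambda_{r,i+1}\ge\lambda_{r+1,i}$. Starting from $W_{n+1}=I/M$, we may therefore choose $W_i=W_{i+1}+\ell_i\ell_i^T$ with eigenvalues $\lambda_{r,i}$.

These eigenvalues are at most $1$, so $|\ell_i|\le1$. As $\sigma_i\le m$, we have $\det W_i=M^{\sigma_i-m}$, and \eqref{rankone} gives $\ell_i^TW_{i+1}^{-1}\ell_i=M^{2a_i}-1$. Let $v_i=W_{i+1}^{-1}\ell_i/(M^{2a_i}-1)$. Then $\ell_i\cdot v_i=1$, and
$$
\frac{|v_i|^2}M+\sum_{j>i}(\ell_j\cdot v_i)^2=v_i^TW_{i+1}v_i=\frac1{M^{2a_i}-1}.
$$
This gives the remaining two bounds.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $P\ge0$ be a quadratic form on $V$. Let $L$ be a random linear functional with $\EE L(k)^2\le P(k)$ for each $k$. Then, with probability at least $1-\delta$, we have $L(k)^2\le(m/\delta)P(k)$ for all $k\in V$.
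\end{lemma}

\begin{proof}
Almost surely, $L$ vanishes on the null space of $P$. Take a $P$-orthonormal basis $(e_r)$ of a complement. Apply Markov's inequality to $\sum_rL(e_r)^2$, and then the Schwarz inequality.
\end{proof}

\section{Approximation on spheres}\label{sec:sphere}

In this section we fix a scheme that attains $(a_q)$, and $0<\eta<\min a_q$. We write $\varepsilon_q=M^{-a_q+\eta}$. Let $\XX=\Sp^q$ be the unit sphere, with geodesic distance $\rho$, constant density $f_0$, and a fixed point $\x_0$.

We express a kernel as a function of the angle, $k(t)=K(2\sin(t/2))$, $0\le t\le\pi$, and let $V$ be the span of the kernels so expressed. Put
$$
\mu_q(k):=\int_0^\pi k(t)\sin^{q-1}t\,dt .
$$
The angle $\rho(\x_0,\y_j)$ has density $\sin^{q-1}t/\mu_q(1)$. We identify a function $g$ of the angle with the zonal function $g(\rho(\x_0,\cdot))$. In particular, $\sin^{2l}$ is the polynomial $(1-(\x_0\cdot\y)^2)^l$. The counterpart of \eqref{walk} is
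\begin{equation}\label{spherewalk}
\mu_q(k\sin^{2l})=\mu_{q+2l}(k).
\end{equation}

We first remove the decoder. The principle that nonlinear estimators of a linear functional gain little is classical \cite{donoho}. We need a version that is conditional on the points $\y_j$.

\begin{lemma}\label{lem:linear}
Fix $n$ and $B$, and let $\|g_l\|_\gamma\le B$ for $0\le l\le n$. With probability $1-o(1)$, uniformly in the choice of the $g_l$, the points $\y_j$ have the following property. For every $\x\in\Sp^q$ there is $k\in V$ with
\begin{equation}\label{linear}
\sum_{l=0}^n\Big|\sum_jk(\rho(\x,\y_j))g_l(\y_j)-g_l(\x)\Big|^2+\sum_jk(\rho(\x,\y_j))^2\le(3\pi\varepsilon_q)^2 .
\end{equation}
If the error in \eqref{attain} is measured only at $\x_0$, the conclusion holds for $\x=\x_0$.
\end{lemma}

\begin{proof}
Let $\zeta=(\alpha_0,\dots,\alpha_n,\xi_1,\dots,\xi_M)$ be independent of the points, with independent coordinates of density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root $\Theta$ of the joint density satisfies $\|v\cdot\nabla\Theta\|_2=(\pi/2)|v|$, because the cross terms integrate to zero. Hence the total variation distance between $\zeta$ and $\zeta+v$ is at most $\|\Theta(\cdot-v)-\Theta\|_2\le(\pi/2)|v|$.

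Take $f=\sum_l\alpha_lg_l$ and $\F_j=f(\y_j)+\xi_j$. For every value of the $\alpha_l$, the resulting law lies in one fixed class $\mathcal T_\gamma(\Sp^q,B')$. By \eqref{attain} and Markov's inequality, for all configurations $(\y_j)$ outside a set of probability $o(1)$, the conditional probability of $\|\widehat f-f\|_\XX\le\varepsilon_q$ is at least $3/4$.

Fix such a configuration and a point $\x$. The sum \eqref{sum} belonging to $k\in V$ has the form $w_k\cdot\zeta$, and $f(\x)=\ell\cdot\zeta$. The left side of \eqref{linear} is exactly $|w_k-\ell|^2$. Let $\ell^\perp$ be the component of $\ell$ orthogonal to the subspace $\{w_k:k\in V\}$. We must show that $|\ell^\perp|\le3\pi\varepsilon_q$.

If $\ell^\perp\neq0$, put $v=3\varepsilon_q\ell^\perp/|\ell^\perp|^2$. Adding $v$ to $\zeta$ leaves $\widehat f(\x)$ unchanged and increases $f(\x)$ by $3\varepsilon_q$. So the set $E=\{\zeta:|\widehat f(\x)-f(\x)|\le\varepsilon_q\}$ is disjoint from $E-v$. It follows that $3/4+3/4-(\pi/2)|v|\le1$. Thus $|v|\ge1/\pi$, as required.
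\end{proof}

For a single kernel, accuracy in the uniform norm leads to deterministic inequalities.

\begin{lemma}\label{lem:moments}
Suppose that on $\Sp^q$ the decoder uses only one kernel $k$. Then $k$ is bounded, $\mu_q(k)\ne0$, and
\begin{align}
\sup|k|&\le cM\varepsilon_q|\mu_q(k)|,\label{supbd}\\
\mu_q(k^2)^{1/2}&\le cM^{1/2}\varepsilon_q|\mu_q(k)|,\label{varbd}\\
|\mu_q(kg)|&\le c\varepsilon_q|\mu_q(k)|\,\|g\|_\gamma\qquad\text{for every zonal $g$ vanishing at $\x_0$}.\label{biasbd}
\end{align}
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_q$, $X_j=k(\rho(\x_0,\y_j))$ and $D(\x)=\sum_jk(\rho(\x,\y_j))$. We may assume that $\|g\|_\gamma=1$. Apply Lemma~\ref{lem:linear} with $V=\RR k$, $g_0=1$ and $g_1=g$. With probability $1-o(1)$,
\begin{equation}\label{event}
D(\x)\ne0\ \text{ and }\ \sum_jk(\rho(\x,\y_j))^2\le c\varepsilon^2D(\x)^2\ \text{ for all }\x,\qquad \Big|\sum_jX_jg(\y_j)\Big|\le c\varepsilon|D(\x_0)| .
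\end{equation}

Let $T$ be a median of $|X_2+\dots+X_M|$. Given $t\in[0,\pi]$, choose $\x$ as a Borel function of $\y_1$ so that $\rho(\x,\y_1)=t$. By rotation invariance, $D(\x)-k(t)$ has the law of $X_2+\dots+X_M$. So with positive probability, \eqref{event} holds and $|D(\x)|\le|k(t)|+T$. This gives $|k(t)|\le c\varepsilon(|k(t)|+T)$. Hence $\sup|k|\le c\varepsilon T$, and in particular $T>0$.

With probability at least $1/3$, \eqref{event} holds and $|D(\x_0)|\le2T$, so that
\begin{equation}\label{third}
\sum_jX_j^2\le c\varepsilon^2T^2,\qquad \Big|\sum_jX_jg(\y_j)\Big|\le c\varepsilon T .
\end{equation}
Put $\Sigma^2=M\,\EE X_1^2$. We use three times the fact that a random variable is within two standard deviations of its mean with probability at least $3/4$.

First, $\sum X_j^2$ has mean $\Sigma^2$ and standard deviation at most $\Sigma\sup|k|$. By \eqref{third}, $\Sigma^2\le c\varepsilon^2T^2+c\varepsilon T\Sigma$, and so $\Sigma\le c\varepsilon T$.

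Second, $X_2+\dots+X_M$ has standard deviation at most $\Sigma$. Therefore $\big|T-(M-1)|\EE X_1|\big|\le2\Sigma\le c\varepsilon T$, and so $T\le cM|\mu_q(k)|$.

Third, $\sum X_jg(\y_j)$ has standard deviation at most $\Sigma$. By \eqref{third}, $M|\mu_q(kg)|\le c\varepsilon T$.

Inserting the bound on $T$ gives all the assertions.
\end{proof}

To compare different dimensions for arbitrary decoders, we need samples somewhat larger than $M$. For a finite list $Y$ of angles, we write $\sum_Yk$ for $\sum_{t\in Y}k(t)$.

\begin{lemma}\label{lem:pool}
Fix $n$ and $\Lambda\ge1$. Let $Y$ consist of $M'$ independent angles with density proportional to $\sin^{q-1}$, where $M\le M'\le\Lambda M$. With probability $1-o(1)$, uniformly in $M'$, there is $k\in V$ with
\begin{equation}\label{pool}
\sum_Yk=1,\qquad \Big|\sum_Yk\sin^{2l}\Big|\le c\varepsilon_q\quad(1\le l\le n),\qquad \sum_Yk^2\le c\varepsilon_q^2 .
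\end{equation}
Only accuracy at $\x_0$ is needed.
\end{lemma}

\begin{proof}
Let $Y'$ be a uniformly random sublist of size $M$. Call it good if \eqref{linear} has a solution for these angles, with $\x=\x_0$ and $g_l=\sin^{2l}$. By Lemma~\ref{lem:linear}, for all $Y$ outside a set of probability $o(1)$, the conditional probability that $Y'$ is good is $1-o(1)$. Fix such a $Y$.

Let $P(k)=\sum_Yk^2$ and $P'(k)=\sum_{Y'}k^2$, and let $r\le m$ be the rank of $P$. Modulo the null space of $P$, and in a $P$-orthonormal basis, we have $0\le P'\le I$. The Cauchy--Binet formula gives
$$
\EE\det P'=\prod_{i=0}^{r-1}\frac{M-i}{M'-i}\ge2\beta,\qquad\beta:=\tfrac12(2\Lambda)^{-m}.
$$
So with probability at least $\beta$ we have $\det P'\ge\beta$, and hence $P'\ge\beta P$.

For each $k$ and $l$, the sum $\sum_{Y'}kg_l$ has mean $(M/M')\sum_Ykg_l$ and variance at most $P(k)$. By Lemma~\ref{lem:uniform}, with probability at least $1-\beta/2$, it is within $cP(k)^{1/2}$ of its mean for all $k\in V$ and $0\le l\le n$.

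Some good $Y'$ has both properties. Its kernel $k$ satisfies $P(k)\le c\varepsilon_q^2$ and $(M/M')\sum_Ykg_l=\delta_{l,0}+\O(\varepsilon_q)$. A bounded multiple of $k$ satisfies \eqref{pool}.
\end{proof}

\section{Proofs of the theorems in Section~\ref{sec:one}}\label{sec:proofone}

\begin{proof}[Proof of Theorem~\ref{theo:region}]
\emph{Sufficiency.} Taking $s=p$ in \eqref{lp1} gives $\gamma b_p\ge a_p>0$. Let
$$
K=\sum_{p\in S}M^{-u_p}K_{p,h_p},\qquad h_p=M^{-b_p}.
$$
On a manifold of dimension $s\in S$, Proposition~\ref{prop:blocks}(a), \eqref{lp1} and \eqref{lp2} show that, with probability $1-\O(1/M)$,
$$
\big\|M^{u_s-1}N_K-\omega_sff_0\big\|_\XX\le c\sum_{p\in S}M^{u_s-u_p}\big(e_{s,p}+M^{pb_p-\theta_s(b_p)}\log M\big)\le cM^{-a_s}\log M .
$$
By Remark~\ref{rem:quotient}, $R_K$ attains $(a_q)$.

\emph{Necessity.} Lemma~\ref{lem:moments} applies to the same function $k$ in every dimension of $S$. Abbreviate $\mu_q(k)$ to $\mu_q$, and write $|\mu_q|=M^{-u_q}$. If $p-s$ is positive and even, then \eqref{spherewalk} and \eqref{biasbd} give
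\begin{equation}\label{nec2}
|\mu_p|\le c\varepsilon_s|\mu_s| .
\end{equation}

Next we find a scale that carries the mass $\mu_p$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The function $\psi_h(t)=\chi(t/h)-\chi(2t/h)$ is supported in $[h/4,h]$. With $i_0=\lceil\log_2M\rceil$,
$$
1=(1-\chi(t))+\sum_{i=0}^{i_0-1}\psi_{2^{-i}}(t)+\chi(2^{i_0}t).
$$
Multiply by $k$ and apply $\mu_p$. The first term contributes $\O(\varepsilon_p|\mu_p|)$ by \eqref{biasbd}, and so does the last by \eqref{supbd}. Hence there is $h=M^{-b_p}$, with $0\le b_p\le1$, such that $|\mu_p|\le c|\mu_p(k\psi_h)|\log M$.

For any $s\in S$, we have $\mu_p(k\psi_h)=\mu_s(kg)$, where $g=\psi_h\sin^{p-s}$. As a zonal function on $\Sp^s$, $g$ vanishes at $\x_0$ and satisfies
$$
\mu_s(g^2)^{1/2}\le ch^{p-s/2},\qquad \mu_s(|g|)\le ch^p,\qquad \|g\|_\gamma\le ch^{p-s-\gamma}.
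$$
Using \eqref{varbd}, \eqref{supbd} and \eqref{biasbd} in dimension $s$, we obtain
\begin{equation}\label{nec1}
|\mu_p|\le c\varepsilon_s|\mu_s|\,h^p\min\big(M^{1/2}h^{-s/2},\,M,\,h^{-s-\gamma}\big)\log M=c\varepsilon_s|\mu_s|M^{\theta_s(b_p)-pb_p}\log M .
\end{equation}

On taking logarithms, \eqref{nec1} and \eqref{nec2} become \eqref{lp1} and \eqref{lp2}, with $\eta+o(1)$ added to the right sides. These inequalities involve only the differences $u_s-u_p$, which are bounded by \eqref{nec1}. Subtract a common constant from the $u_q$, and pass to convergent subsequences, first as $M\to\infty$ and then as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sat}]
(a) Suppose that $(a,\dots,a)$ is attained. Let $p=d-2J$, so that $1\le p\le d/2$. Applying \eqref{lp2} along $p,p+2,\dots,d$ gives $u_d-u_p\ge Ja$. By \eqref{lp1},
$$
(J+1)a\le\max_{b\ge0}\Big(\min\Big\{\frac{1+db}2,1\Big\}-pb\Big)=1-\frac pd=\frac{2J}d .
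$$

(b) This follows from (a), Proposition~\ref{prop:blocks}(b) with $m=1$, and Remark~\ref{rem:quotient}. The normalizing constant cancels in the quotient.

(c) Let $a=2J/(d(J+1))$, so that $a\ge1/d$. Put
$$
u_{d-2i}=-ia,\qquad u_{d-2i-1}=-ia-\frac1{2d},\qquad b_p=\begin{cases}0,&p\ge d/2,\\ 1/d,&p<d/2.\end{cases}
$$
Then \eqref{lp2} holds. We first check \eqref{lp1} with the third term of \eqref{theta} omitted.

When $s$ increases by $1$, the left side grows by at least $1/(2d)$ and the right side by at most $1/(2d)$. So it suffices to take $s=d$. With $t=d-p$ and $w_t=2d(a-u_{d-t})$, the required inequality is $w_t\le\max(d,2t)$. The sequence $w_t$ is increasing, and
$$
w_{2i}=\frac{4J(i+1)}{J+1},\qquad w_{2i+1}=w_{2i}+1 .
$$
For $i\ge J$ we have $w_{2i}\le4i$, which settles $t\ge2J$. For smaller $t$, note that $w_{2J-2}=4J-4+4/(J+1)$. If $J\ge3$, then $w_{2J-2}\le4J-3\le d$ and $w_{2J-1}\le2(2J-1)$. If $J=2$, then $w_3=19/3<d$. This settles $t<2J$.

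Now increase every $b_p$ by a small $\eta>0$, and decrease $a$ by $d\eta$. The inequalities persist. For $\gamma\ge1/\eta$, the omitted term of \eqref{theta} is at least $1$ and has no effect. By Theorem~\ref{theo:region}, $A(d,1)\ge a-d\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Suppose that the optimal exponents are attained in dimensions $q<p$. The diagonal cases of \eqref{lp1} force $b_q=1/(2\gamma+q)$ and $b_p=1/(2\gamma+p)$. Add the two off-diagonal cases, using $\theta_q(b_p)\le(q+\gamma)b_p$. The result is
$$
(p-q)b_p\le\min\Big\{\frac{1+pb_q}2,1\Big\}-(\gamma+q)b_q=\min\Big\{\frac{(p-q)b_q}2,\ \gamma b_q\Big\}.
$$
The first bound gives $p-q\ge2\gamma+q$. Then $(p-q)b_p\ge1/2>\gamma b_q$, contrary to the second bound.
\end{proof}

\section{Proofs of the theorems in Section~\ref{sec:several}}\label{sec:proofseveral}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
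A decoder may choose its linear combination after seeing the points, so Lemma~\ref{lem:moments} is not available. Instead we couple the samples of the different dimensions. In this proof only, we write $\varepsilon_i$ for $\varepsilon_{p+2i}$.

\emph{Step 1: the coupling.} Let $Y_0$ consist of $\Lambda M$ independent angles with density proportional to $\sin^{p-1}$. Obtain $Y_{i+1}$ from $Y_i$ by keeping each angle $t$ independently with probability $\sin^2t$. Given its size, $Y_i$ is an independent sample with density proportional to $\sin^{p+2i-1}$. For a sufficiently large fixed integer $\Lambda$, all of $Y_0,\dots,Y_n$ have at least $M$ elements with probability $1-o(1)$. On $V$, define
$$
L_i(k)=\sum_{Y_i}k,\qquad P_i(k)=\sum_{Y_i}k^2,\qquad\text{so that}\quad P_0\ge P_1\ge\dots\ge P_n .
$$

We shall impose a bounded number of events. Each can be given probability as close to $1$ as we wish by the choice of the constants. We may therefore fix an outcome at which all of them hold.

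\emph{Step 2: comparison with higher dimensions.} Lemma~\ref{lem:pool} gives a kernel $k_i\in V$ satisfying \eqref{pool} for $Y_i$. For $j>i$ and fixed $k$, conditionally on $Y_i$, the sum $L_j(k)$ has mean $\sum_{Y_i}k\sin^{2(j-i)}$ and variance at most $P_i(k)$. By Lemma~\ref{lem:uniform}, it is within $cP_i(k)^{1/2}$ of this mean for all $k\in V$. Hence
\begin{equation}\label{upperentries}
L_i(k_i)=1,\qquad P_i(k_i)+\sum_{j>i}L_j(k_i)^2\le c\varepsilon_i^2 .
\end{equation}

\emph{Step 3: a bound for $L_i$.} We may assume that $\sin t\ge cM^{-1/p}$ on $Y_0$. Put $\lambda=M^{4/p}$. For fixed $i$, the sums
$$
T_j(k)=\sum_{Y_j}k\sin^{-2(j-i)},\qquad i\le j\le n,
$$
start from $T_i=L_i$. Given $Y_0,\dots,Y_j$, the increment $T_{j+1}(k)-T_j(k)$ has mean zero and variance at most $c\lambda^{j-i+1}P_j(k)$. By Lemma~\ref{lem:uniform}, we may assume that $(T_{j+1}-T_j)^2\le c\lambda^{j-i+1}P_j$ on $V$.

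The Schwarz inequality gives $T_n^2\le P_n\sum_{Y_n}\sin^{-4n}$. The last sum, restricted to $\sin t\ge cM^{-1/p}$, has expectation at most
$$
cM\int_{\sin t\ge cM^{-1/p}}\sin^{p-2n-1}t\,dt\le cM\log M,
$$
because $2n\le p$. By Markov's inequality, we may assume that it is at most $cM\log M$. Altogether,
\begin{equation}\label{lowerentries}
L_i^2\le cU_i,\qquad U_i:=(M\log M)P_n+\sum_{j=i}^{n-1}\lambda^{j-i+1}P_j .
\end{equation}

\emph{Step 4: determinants.} Add one sufficiently small positive definite form to all the $P_i$. This preserves their order, \eqref{upperentries} and \eqref{lowerentries}, and makes them positive definite. Put
$$
W_i'=P_i+\sum_{j>i}L_j^2,\qquad W_i=W_i'+L_i^2,\qquad \Pi(W,U)=\frac{\det(W+U)}{\det W}.
$$
Since $\Pi(W,U)=\det(I+U^{1/2}W^{-1}U^{1/2})$, this quantity is at least $1$ and is non-increasing in $W$.

By \eqref{rankone} and \eqref{upperentries}, $\det W_i\ge c\varepsilon_i^{-2}\det W_i'$. By \eqref{lowerentries}, $W_i+U_i\le c(W_i'+U_i)$. Therefore
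\begin{equation}\label{gain}
\varepsilon_i^{-2}\,\Pi(W_i,U_i)\le c\,\Pi(W_i',U_i).
\end{equation}
For $i<n$ we have $U_i\le\lambda(P_i+U_{i+1})$, so that $W_i'+U_i\le2\lambda(W_i'+U_{i+1})$. Also $W_i'\ge W_{i+1}$, because $P_i\ge P_{i+1}$. Therefore
\begin{equation}\label{drift}
\Pi(W_i',U_i)\le(2\lambda)^m\,\Pi(W_i',U_{i+1})\le(2\lambda)^m\,\Pi(W_{i+1},U_{i+1}).
\end{equation}
Finally, $W_n'=P_n$, so $\Pi(W_n',U_n)\le(1+M\log M)^m$. Chaining \eqref{gain} and \eqref{drift} gives
$$
\prod_{i=0}^n\varepsilon_i^{-2}\le c\lambda^{mn}(M\log M)^m .
$$
Take logarithms, and let $M\to\infty$ and then $\eta\to0$. This proves \eqref{general}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
The lower estimate follows from Proposition~\ref{prop:blocks}(b) and Remark~\ref{rem:quotient}, since the $m$ Gaussians used there do not depend on $s$. For the upper estimate, apply Theorem~\ref{theo:general} with $n=\lfloor d/4\rfloor$ and $p=d-2n$. It gives $(n+1)A(d,m)\le3m/2$, and $4(n+1)\ge d+1$.
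\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:mix}]
(a) Lemma~\ref{lem:moments} applies in dimension $q$ to the angular form $k_q$ of $K^{(q)}$. Normalize it so that $\mu_q(k_q)=1$. The $k_q$ are bounded, so every $\mu_p$ is a linear functional on their span.

If $p-q$ is positive and even, then $|\mu_p(k_q)|\le c\varepsilon_q$ by \eqref{spherewalk} and \eqref{biasbd}. For arbitrary $p\in S$ we have $2p\ge q$. Split the integral defining $\mu_p$ at $\sin t=M^{-1/q}$. By \eqref{supbd}, \eqref{varbd} and the Schwarz inequality,
$$
|\mu_p(k_q)|\le c\varepsilon_qM^{1-p/q}+c\varepsilon_qM^{1/2}\Big(\int_{\sin t\ge M^{-1/q}}\sin^{2p-q-1}t\,dt\Big)^{1/2}\le c\varepsilon_q(M\log M)^{1/2}.
$$
The case $p=q$ gives $a_q\le1/2$. Now apply Lemma~\ref{lem:det}(a), with $R=(M\log M)^{1/2}$, to the dimensions of one parity in increasing order. It gives $\prod\varepsilon_q^{-2}\le c(M\log M)^m$, and hence the other two conditions in \eqref{budget}.

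(b) Apply Lemma~\ref{lem:det}(b) separately to the even and to the odd elements of $S$, each in increasing order. This gives $\ell_q,v_q\in\RR^m$ for all $q\in S$. Let $b=\eta/d$ and $h=M^{-b}$, and put
$$
K^{(s)}=\sum_{p\in S}(\ell_p\cdot v_s)K_{p,h}.
$$
These kernels are the images of the $v_s$ under one linear map on $\RR^m$, so their span has dimension at most $m$. Our assumption on $\gamma$ gives $\theta_s(b)\ge1/2$. By \eqref{blocks}, on a manifold of dimension $s$ and with probability $1-\O(1/M)$,
$$
\big\|M^{-1}N_{K^{(s)}}-\omega_sff_0\big\|_\XX\le c\sum_{p\in S}e_{s,p}|\ell_p\cdot v_s|+c|v_s|M^{\eta-1/2}\log M\le cM^{-a_s+\eta}\log M .
$$
Remark~\ref{rem:quotient} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonradial}]
Average each $G^{(q)}$ over the orthogonal maps that fix $\x_0$. This operation is linear, and by convexity it preserves the hypothesis. On the unit sphere it produces zonal functions $k_q$.

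In this proof only, let $\varepsilon_q=M^{-a_q}$. The bias for $f=1$, the bias for $f=\sin^{2l}$, and the variance for labels that are independent random signs give, respectively,
$$
\mu_q(k_q)=\mu_q(1)+\O(\varepsilon_q),\qquad |\mu_{q+2l}(k_q)|\le c\varepsilon_q\quad(1\le l\le d),\qquad \mu_q(k_q^2)\le cM\varepsilon_q^2 .
$$
Let $\tilde\mu_p$ be the integral $\mu_p$ restricted to $\sin t\ge1/M$. By the Schwarz inequality, $|\tilde\mu_p(k_q)-\mu_p(k_q)|\le c\varepsilon_q$ for $p\ge q$, and $|\tilde\mu_p(k_q)|\le c\varepsilon_q(M\log M)^{1/2}$ for all $p\in S$. We conclude as in the proof of Theorem~\ref{theo:mix}(a), with $\tilde\mu_p$ in place of $\mu_p$.
\end{proof}

\section{Conclusions}

The direct approach of \cite{mhaskar} reduces what must be known about the manifold to its dimension. We have shown that the dimension cannot be removed without bringing saturation back. For one radial kernel, we found all the attainable exponents. When the dimension is only known to be at most a given multiple of four, the Gaussian has the optimal exponent. With $m\le d$ kernels the best exponent is of order $m/d$, and for fixed mixing over dimensions within a factor of two the trade-off is given by \eqref{budget}.

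We have not determined the exact value of $A(d,m)$ for $m\ge2$, or the logarithmic factors in the rates. For kernels that are not radial, our lower bound covers only linear approximations.

\end{document}
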